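# Repairing the Nash-Sutcliffe loss: Optimal unit-free losses and an exactly consistent skill score

Claude

*Autonomous unpublished manuscript*

**Abstract**: The Nash-Sutcliffe efficiency (NSE) can be averaged across series because it does not depend on their units, but the prediction that maximizes its expectation is generally not the mean. We determine how much of this defect is forced by freedom from units. Given bounds on the dependence between the components of a series, expressed as log odds ratios, we find exactly which calibration errors a convex unit-free loss can guarantee for means, quantiles and expectiles. For the mean, and for losses with finite expectation under white noise, the smallest error in a component equals its fourth smallest dependence bound. For a time series of length $d$, the best uniform guarantee is therefore the bound at lag $\lceil d/2\rceil-2$. A leave-out version of the Nash-Sutcliffe loss attains the optimum in all components at once, whereas the original loss has unbounded error even under independence. Assuming neither convexity nor continuity, we prove that a unit-free loss consistent for the mean exists exactly when the bounds make every component independent of two others. Finally, for independent observations and every $d\ge3$, we construct a strictly consistent, unit-free skill score that equals 1 for a perfect prediction and exactly 0 for the sample mean.

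## 1. Introduction

Let $\boldsymbol z$ be a prediction of a record $\boldsymbol y\in\mathbb R^d$. Write $\mu(\boldsymbol y)$ for the sample mean and $s(\boldsymbol y)=\|\boldsymbol y-\mu(\boldsymbol y)\mathbf 1\|_2$. The Nash-Sutcliffe loss is

$$L_{\mathrm{NS}}(\boldsymbol z,\boldsymbol y):=1-\mathrm{NSE}(\boldsymbol z,\boldsymbol y)=\|\boldsymbol z-\boldsymbol y\|_2^2/s^2(\boldsymbol y)\tag{1.1}$$

Two properties explain its popularity. It is unchanged when the origin and the unit of measurement change, and it assigns the value 1 to the sample mean. Tyralis and Papacharalampous (2026a) identified a cost of this normalization: the expected loss is minimized by the Nash-Sutcliffe functional $\mathbb E[\underline{\boldsymbol y}\,s^{-2}(\underline{\boldsymbol y})]/\mathbb E[s^{-2}(\underline{\boldsymbol y})]$, which in general differs from $\mathbb E[\underline{\boldsymbol y}]$.

### 1.1 A practical example: A possible flood during a dry spell

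Suppose that the flow on day 1 is 0 or 1 with equal probabilities, and that on each day $j\ge2$ it is known to equal $j\epsilon$. Then $s^2$ is of order $\epsilon^2$ in the dry outcome and of order 1 in the wet one. As $\epsilon\to0$, the optimal prediction for day 1 tends to 0, although the mean is $1/2$. A modeler judged by the NSE should ignore a flood that occurs half of the time. This happens for every $d$, and with independent components.

### 1.2 Problem formulation and contributions

We ask whether another loss can keep the two properties of eq. (1.1) and target the mean, and, when none can, how close the best one comes. Our contributions are the following:

(i) Theorem 1 determines all the calibration guarantees that convex unit-free losses can give under prescribed dependence. The constants are exact at every record length, and one explicit loss attains them.

(ii) Theorem 2 drops all regularity assumptions. It gives a necessary and sufficient condition for exact consistency for the mean, and the exact tolerance within which predictions can be ranked correctly.

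(iii) Theorem 3 constructs, for independent observations, a strictly consistent loss with both properties of eq. (1.1). It also shows that no such loss is convex, and that one pair of components with unrestricted dependence rules it out.

### 1.3 Manuscript structure

Section 2 places the results in the literature, and Section 3 fixes the definitions. Sections 4 and 5 state the theorems, which Section 6 applies to evaluation and regression. Sections 7 and 8 contain the discussion and conclusions. Notation is collected in Appendix A and proofs in Appendix B.

## 2. Literature review

### 2.1 Machine and statistical learning literature

On rich convex classes of distributions, the consistent losses for the mean are the Bregman losses (Savage 1971; Gneiting 2011). Their homogeneity and translation properties are studied by Patton (2011) and Fissler and Ziegel (2019), and Nolde and Ziegel (2017) treat homogeneous losses for quantiles and expectiles. Classes defined by weak dependence are not convex, so these characterizations do not apply to them. Casalaina-Martin et al. (2017) showed that losses using several independent observations can elicit more than ordinary losses can.

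Murphy (1973) showed that skill scores can be hedged; see also Gneiting and Raftery (2007). Pohle et al. (2026) extend this analysis to general relative scores and prove that ratios of average scores, among which they count the NSE, are consistent asymptotically. Taggart and Loveday (2026) construct scores that are both proper and equitable, taking the climatology as known. Our results hold at finite sample size, use only the scored record, and optimize over the loss itself.

Several of our tools have precedents. Estimating weights from separate data to avoid bias is due in another setting to Altonji and Segal (1996), and deleting a window around an observation to Burman et al. (1994). Comparing the optimal predictions for two distributions is the monotonicity argument of mechanism design (Rochet 1987). To our knowledge, the lower bounds and the exact skill score below are new.

### 2.2 Geosciences and environmental sciences literature

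The NSE is due to Nash and Sutcliffe (1970). Legates and McCabe (1999) advocate an absolute error version, and Schaefli and Gupta (2007) a calendar-day benchmark. The closest work to ours is Tyralis and Papacharalampous (2026a), who identify the target of the NSE and adapt estimation to that target. Tyralis and Papacharalampous (2026b) study regression with the Kling-Gupta loss. We take the opposite direction, fixing the target and searching over losses.

## 3. Theoretical background

### 3.1 Unit-free loss functions

Throughout, $d\ge3$, and $\Omega$ is the set of vectors in $\mathbb R^d$ with distinct components. Restricting realizations to $\Omega$ avoids zero denominators and makes the lower bounds stronger.

**Definition 1**: A *loss* is a function $L:\mathbb R^d\times\Omega\to[0,\infty)$, Borel in $\boldsymbol y$, that vanishes exactly when $\boldsymbol z=\boldsymbol y$. It is

(i) *unit-free* if $L(c\boldsymbol z+b\mathbf 1,c\boldsymbol y+b\mathbf 1)=L(\boldsymbol z,\boldsymbol y)$ for all $c>0$ and $b\in\mathbb R$;

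(ii) *convex* if it is convex in $\boldsymbol z$;

(iii) *integrable* if $\mathbb E[L(\boldsymbol z,\underline{\boldsymbol y})]<\infty$ for all $\boldsymbol z$ when $\underline{\boldsymbol y}$ is a standard Gaussian vector;

(iv) *anchored* if $L(\mu(\boldsymbol y)\mathbf 1,\boldsymbol y)=1$ for all $\boldsymbol y$.■

Vanishing at $\boldsymbol z=\boldsymbol y$ is a normalization. Any real-valued score $S$ that is uniquely minimized by the perfect prediction can be replaced by $S(\boldsymbol z,\boldsymbol y)-S(\boldsymbol y,\boldsymbol y)$. We do not assume that a loss is a sum over components.

A loss is *consistent for the mean* on a class of distributions if $\mathbb E_F[\underline{\boldsymbol y}]$ minimizes $\mathbb E_F[L(\boldsymbol z,\underline{\boldsymbol y})]$ for each $F$ in the class. It is *strictly* consistent if there is no other minimizer.

### 3.2 Target functionals and calibration error

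Fix $p\ge1$ and a level $\alpha\in(0,1)$, and let

$$\rho(a,u):=|\mathbb 1\{u\le a\}-\alpha|\,|a-u|^p\tag{3.1}$$

The minimizers of $\mathbb E_P[\rho(a,\underline u)]$ are the $L^p$-quantiles of $P$ (Chen 1996). They are quantiles for $p=1$, expectiles for $p=2$, and the mean for $p=2$, $\alpha=1/2$. The two parts of their identification function are

$$V_a^{<}(u):=(1-\alpha)|a-u|^{p-1}\mathbb 1\{u<a\},\qquad V_a^{>}(u):=\alpha|a-u|^{p-1}\mathbb 1\{u>a\}\tag{3.2}$$

Define $V_a^{\le}$ and $V_a^{\ge}$ in the same way with weak inequalities, taking $0^0=1$.

**Definition 2**: For $\delta\in[0,\infty)$, the *band* $B_\delta(P)$ is the set of $a\in\mathbb R$ satisfying

$$\mathbb E_P[V_a^{<}]\le e^{\delta}\,\mathbb E_P[V_a^{\ge}],\qquad \mathbb E_P[V_a^{>}]\le e^{\delta}\,\mathbb E_P[V_a^{\le}]\tag{3.3}$$

■

By the first-order conditions, $B_0(P)$ is the target functional, and $B_\delta(P)$ consists of the $L^p$-quantiles whose level has logit within $\delta$ of the logit of $\alpha$. For the mean, eq. (3.3) bounds the bias by a fraction of the mean absolute error:

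$$|a-\mathbb E_P[\underline u]|\le\tanh(\delta/2)\,\mathbb E_P|a-\underline u|\tag{3.4}$$

If the first inequality in eq. (3.3) fails at $a$, it fails at all larger points, so the band lies to the left of $a$. If the second fails, the band lies to the right of $a$. In particular, the band is contained in the convex hull of the support of $P$.

### 3.3 Dependence classes

For random vectors $\underline{\boldsymbol u}$ and $\underline{\boldsymbol v}$, let $\lambda(\underline{\boldsymbol u},\underline{\boldsymbol v})$ be the smallest $\lambda\ge0$ such that

$$\mathbb E[fg]\,\mathbb E[\tilde f\tilde g]\le e^{\lambda}\,\mathbb E[f\tilde g]\,\mathbb E[\tilde fg]\tag{3.5}$$

for all nonnegative functions $f,\tilde f$ of $\underline{\boldsymbol u}$ and $g,\tilde g$ of $\underline{\boldsymbol v}$. Set $\lambda=\infty$ if there is none. It suffices to check indicator functions, so $\lambda$ is the largest log odds ratio. It is the projective diameter of Birkhoff (1957), and it vanishes exactly under independence. It is comparable to the $\psi$-mixing coefficient (Bradley 2005), since $\log(1+\psi)\le\lambda\le2\log((1+\psi)/(1-\psi))$ when $\psi<1$.

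**Definition 3**: Let $\Lambda=(\lambda_{ij})_{i\ne j}$ be a symmetric array with entries in $[0,\infty]$. The class $\mathcal F(\Lambda)$ consists of the distributions on $\Omega$ with finite $p$th moments such that

$$\lambda(\underline y_i,\underline{\boldsymbol y}_J)\le\max_{j\in J}\lambda_{ij}\quad\text{for all } i \text{ and all nonempty } J\not\ni i\tag{3.6}$$

Its finitely supported members form $\mathcal F_0(\Lambda)$. We write $\lambda_{i(r)}$ for the $r$th smallest entry in row $i$, with $\lambda_{i(r)}=\infty$ if $r>d-1$.■

The components may be time steps or locations. Their marginal distributions may be skewed and may all differ.

**Definition 4**: Let $\boldsymbol\delta\in[0,\infty)^d$. A loss is *$\boldsymbol\delta$-calibrated* on a class if, for each $F$ in the class under which its expectation is finite for all $\boldsymbol z$, the expected loss has a minimizer, and every minimizer satisfies $z_i\in B_{\delta_i}(F_i)$ for all $i$. Here $F_i$ is the $i$th marginal of $F$.■

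The example of Section 1.1 shows that $L_{\mathrm{NS}}$ is not $\boldsymbol\delta$-calibrated for the mean for any $\boldsymbol\delta$, even when $\Lambda=0$.

## 4. Optimal convex unit-free losses

### 4.1 The leave-out loss

For each $i$, choose a set $J_i\not\ni i$ with at least two elements, and define

$$L_{\mathrm{LO}}(\boldsymbol z,\boldsymbol y):=\sum_{i=1}^d\frac{\rho(z_i,y_i)}{s^p(\boldsymbol y_{J_i})}\tag{4.1}$$

This loss is convex and unit-free. Each error is scaled by the variability of a part of the record that excludes the observation being predicted.

### 4.2 The attainable calibration errors

**Theorem 1**: Let $r=\lfloor p\rfloor+2$. A convex, integrable, unit-free loss that is $\boldsymbol\delta$-calibrated on $\mathcal F(\Lambda)$ exists if and only if

$$\delta_i\ge\lambda_{i(r)},\qquad i=1,\dots,d\tag{4.2}$$

In that case, $L_{\mathrm{LO}}$ with $J_i=\{j\ne i:\lambda_{ij}\le\delta_i\}$ is such a loss. If integrability is not required, the same statements hold with $r=2$.■

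Thus $r=4$ for means and expectiles, and $r=3$ for quantiles. Sufficiency is shown in Proof B.1. The main work is the lower bound in Proof B.2, which shows that no interaction between components, robust scale estimate or bias correction can improve on eq. (4.1) within convex losses.

The argument has three parts. Calibration forces the loss to behave, in the direction of component $i$, like $\rho$ times a weight that depends on the other observations. If $\lambda_{ik}>\delta_i$, observation $k$ can change this weight only by a bounded factor. Freedom from units requires the weight to change by unbounded factors, so enough components with $\lambda_{ij}\le\delta_i$ must remain to supply them.

### 4.3 Time series

**Corollary 1**: Let $\lambda_{ij}=\lambda(|i-j|)$ with $\lambda(\cdot)$ nonincreasing, and let $d>r$. The smallest value of $\max_i\delta_i$ attainable in Theorem 1 is

$$\lambda\big(\lfloor(d-r+1)/2\rfloor\big)\tag{4.3}$$

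where an infinite value means that no guarantee is possible. For the mean and integrable losses, this is $\lambda(\lceil d/2\rceil-2)$.■

The unavoidable cost of freedom from units is therefore the dependence that remains at about half the record length. Dependence at shorter lags, however strong, adds nothing to it. If $\lambda(\cdot)$ decays exponentially, the optimal error is exponentially small in $d$. For $m$-dependent series, a convex, integrable, unit-free loss that is strictly consistent for the mean exists if and only if $d\ge2m+5$.

### 4.4 The role of the assumptions

Odds ratios control dependence on rare events. The first part of the next result shows that such control is necessary. The second shows that the lower bound does not rely on distributions with atoms.

**Corollary 2**: (i) Fix $\eta>0$. Consider the finitely supported distributions on $\Omega$ with at most two nonconstant components, which have maximal correlation at most $\eta$ and are within total variation distance $\eta$ of independence. No convex unit-free loss is $\boldsymbol\delta$-calibrated on this class for any $\boldsymbol\delta$.

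(ii) For jointly continuous losses, eq. (4.2) remains necessary when calibration is required only for those members of $\mathcal F(\Lambda)$ that have smooth densities with compact support in $\Omega$.■

Both corollaries are established in Proof B.3.

## 5. Unit-free losses without convexity

### 5.1 Exact consistency and correct ranking

We say that a loss *ranks up to $\delta$ in component $i$* if the following holds for every $F\in\mathcal F_0(\Lambda)$ and every fixed $\boldsymbol z_{-i}$: the expected loss is strictly decreasing in $z_i$ to the left of $B_\delta(F_i)$ and strictly increasing to its right. This is the componentwise order-sensitivity of Fissler and Ziegel (2019), with a tolerance.

**Theorem 2**: (i) A unit-free loss that is consistent for the mean on $\mathcal F_0(\Lambda)$ exists if and only if $\lambda_{i(2)}=0$ for every $i$. It can then be chosen strictly consistent.

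(ii) For any $p$ and $\alpha$, a unit-free loss that ranks up to $\delta$ in component $i$ exists if and only if $\delta\ge\lambda_{i(2)}$.■

Proofs B.4 and B.5 use no continuity or convexity. By part (i), arbitrarily small positive bounds $\lambda_{ij}$ already exclude exact consistency. For $m$-dependent series, the condition in part (i) is $d\ge2m+3$.

### 5.2 An exactly consistent skill score

We now also require the exact anchor. This is harder, because the benchmark $\mu(\boldsymbol y)$ depends on the observation being scored.

**Theorem 3**: (i) For every $d\ge3$ there is a continuous, permutation invariant, unit-free, anchored loss $L^*$ that is strictly consistent for the mean on all distributions on $\Omega$ with independent components such that $\mathbb E|\underline y_i|<\infty$ and $\mathbb E[1/s(\underline{\boldsymbol y}_{-i})]<\infty$ for all $i$.

(ii) If $\lambda_{ik}=\infty$ for one pair, no anchored loss is consistent for the mean on $\mathcal F_0(\Lambda)$.

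(iii) No convex, unit-free, anchored loss is consistent for the mean on $\mathcal F_0(0)$.■

The moment conditions in part (i) hold for finitely supported distributions. For $d\ge4$, they also hold whenever the components have bounded densities and finite means.

The skill score $1-L^*$ equals 1 exactly for a perfect prediction and equals 0 for the sample mean. Under independence, it cannot be hedged at any sample size $d\ge3$. To construct it, we divide the benchmark's loss of 1 into the shares

$$A_i(\boldsymbol y):=\frac{|y_i-\mu(\boldsymbol y)|^{1+1/d}}{\sum_{j=1}^d|y_j-\mu(\boldsymbol y)|^{1+1/d}}\tag{5.1}$$

For each $i$, we then find a Bregman loss, determined by $\boldsymbol y_{-i}$ alone, that charges the benchmark exactly $A_i(\boldsymbol y)$ whatever the value of $y_i$. This leads to an integral equation of renewal type. The exponent $1+1/d$ is small enough for its solution to be positive and large enough for it to be integrable. See Proofs B.6 and B.7.

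Table 1. Existence of unit-free losses that are strictly consistent for the mean on $\mathcal F_0(\Lambda)$, when every $\lambda_{ij}$ is 0 or $\infty$.

| Further requirements | Necessary and sufficient condition |
|---|---|
| None, or convex | Every row of $\Lambda$ has at least two zeros |
| Convex and integrable | Every row of $\Lambda$ has at least four zeros |
| Anchored | $\Lambda=0$ |
| Anchored and convex | Never possible |

## 6. Applications

### 6.1 A replacement that stays close to the NSE

For a gap $h\ge1$ with $d\ge2h+3$, let $J_i=\{j:|j-i|\ge h\}$ and

$$L_h(\boldsymbol z,\boldsymbol y):=\sum_{i=1}^d(z_i-y_i)^2/s^2(\boldsymbol y_{J_i})\tag{6.1}$$

In the setting of Corollary 1, its calibration error is at most $\lambda(h)$. Proof B.8 shows that, for all $\boldsymbol z$,

$$(1-\omega)L_h\le L_{\mathrm{NS}}\le L_h,\qquad \omega:=\frac{d}{d-2h+1}\max_i\frac{\sum_{|j-i|<h}(y_j-\mu(\boldsymbol y))^2}{s^2(\boldsymbol y)}\tag{6.2}$$

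For a stationary ergodic series with finite positive variance, $\omega\to0$ almost surely as $d\to\infty$ with $h/d\to0$. On long records without a dominant episode, $1-L_h$ can therefore be read on the familiar NSE scale.

### 6.2 Regression across different stochastic processes

Consider $n$ series with design matrices $\boldsymbol X_l$ and conditional means $\boldsymbol X_l\boldsymbol\theta_0$. Suppose that each series is $(h-1)$-dependent given its predictors, and that the expected losses are finite. Each expected loss $L_h$ is then minimized at $\boldsymbol\theta_0$, and so is their average. This does not require the series to share a stochastic process. When the inverse exists, the minimizer of the realized loss is

$$\widehat{\boldsymbol\theta}=\Big(\sum_{l=1}^n\boldsymbol X_l^{\mathrm T}\boldsymbol W_l\boldsymbol X_l\Big)^{-1}\sum_{l=1}^n\boldsymbol X_l^{\mathrm T}\boldsymbol W_l\boldsymbol y^{(l)}\tag{6.3}$$

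where $\boldsymbol W_l$ is diagonal with entries $s^{-2}(\boldsymbol y^{(l)}_{J_i})$.

### 6.3 The calendar-day benchmark

Suppose that a record covers at least three years and that, for each calendar day, the values in different years are independent. Dependence within a year may be arbitrary. Apply $L^*$ to each calendar day across years, and average over days. Under the moment conditions of Theorem 3, the result is unit-free and strictly consistent for the mean. It equals exactly 1 for the calendar-day means of the record, the benchmark of Schaefli and Gupta (2007).

## 7. Discussion

### 7.1 Scope of the results

The lower bounds are worst-case statements over classes that include non-stationary series, and smaller classes may allow more. They concern losses computed from the prediction and the scored record alone. A scale fixed in advance, as in the scaled errors of Hyndman and Koehler (2006), is additional information. Invariance under a change of origin also matters: for positive data with a fixed origin, the QLIKE loss is scale invariant and consistent (Patton 2011).

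For non-convex losses, we have settled exact consistency for the mean and approximate ranking. We have not determined the smallest positive calibration error of their global minimizers. Theorem 3(i) settles an existence question. We do not claim that $L^*$ approximates $L_{\mathrm{NS}}$, or that it avoids the advantage to the benchmark discussed by Pohle et al. (2026).

### 7.2 Practical guide

(i) When the mean is the target and the scale must come from the scored record, use eq. (6.1) with $h$ beyond the effective range of dependence. For quantiles, use eq. (4.1) with $p=1$.

(ii) Assess dependence conditionally on the predictors. The guarantees apply to predictions that do not use the scored record.

(iii) Keep at least four observations in each denominator for means, and three for quantiles.

(iv) Do not adopt a uniformly calibrated convex loss expecting an exact zero of skill at the sample mean. That zero is approximate for $L_h$, and exact for the non-convex $L^*$.

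## 8. Conclusions

Freedom from units has an exact cost for convex losses, given by an order statistic of the dependence bounds of each component. For a time series, this is the dependence at about half the record length. The much larger distortion of the Nash-Sutcliffe loss comes from using each observation, and its neighbors, to scale its own error. Removing them from the denominator is optimal. Under independence, even the exact zero of skill at the sample mean is compatible with strict consistency, provided that convexity is given up.

## Appendix A Notation

Random variables are underlined. The vector $\mathbf 1$ has all components equal to 1, and $\boldsymbol e_i$ is the $i$th coordinate vector. The subvector with indices in $J$ is $\boldsymbol y_J$, and $\boldsymbol y_{-i}$ omits component $i$. The functions $\mu$ and $s$ apply to vectors of any length.

Once $i$ is fixed, $(u,\boldsymbol x)$ denotes the vector with $i$th component $u$ and remaining components $\boldsymbol x$, which keep their original indices. Realizations always lie in $\Omega$, so for given $\boldsymbol x$ finitely many values of $u$ are excluded.

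For a finite signed measure $F$, we write $F[g]=\int g\,\mathrm dF$. The unit mass at $\boldsymbol y$ is $\varepsilon_{\boldsymbol y}$. Bands, minimizers and class membership of a positive finite measure are those of its normalization.

## Appendix B Proofs

**Proof B.1** (Sufficiency in Theorem 1):

By eq. (4.2), $|J_i|\ge r$. For a standard Gaussian vector, $s^2(\underline{\boldsymbol y}_{J_i})$ is chi-squared with $|J_i|-1$ degrees of freedom and is independent of $\underline y_i$. Its moment of order $-p/2$ is finite when $|J_i|-1>p$. Hence $L_{\mathrm{LO}}$ is integrable when $r=\lfloor p\rfloor+2$.

Let $F\in\mathcal F(\Lambda)$ give finite expected losses, and put $\underline w=s^{-p}(\underline{\boldsymbol y}_{J_i})>0$. The minimization separates over components. The function $a\mapsto\mathbb E[\underline w\rho(a,\underline y_i)]$ is finite, convex and coercive, so it has a minimizer. At any minimizer $a$ its left derivative is nonpositive, which gives $\mathbb E[\underline wV_a^<]\le\mathbb E[\underline wV_a^\ge]$. Since $\lambda(\underline y_i,\underline{\boldsymbol y}_{J_i})\le\delta_i$, eq. (3.5) yields

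$$\mathbb E[V_a^<]\,\mathbb E[\underline wV_a^\ge]\le e^{\delta_i}\mathbb E[\underline wV_a^<]\,\mathbb E[V_a^\ge]\le e^{\delta_i}\mathbb E[\underline wV_a^\ge]\,\mathbb E[V_a^\ge]\tag{B.1}$$

If $\mathbb E[\underline wV_a^\ge]>0$, division gives the first inequality in eq. (3.3). Otherwise $\mathbb E[\underline wV_a^<]=0$, so $\mathbb E[V_a^<]=0$ and the inequality again holds. The second inequality follows in the same way from the right derivative.■

**Proof B.2** (Necessity in Theorem 1):

Let $L$ be convex and unit-free. We use only the following consequence of calibration:

(H) For every $F\in\mathcal F_0(\Lambda)$, some minimizer of the expected loss lies in $\prod_jB_{\delta_j}(F_j)$.

Each component of that minimizer lies in the convex hull of the corresponding marginal support. In particular, constant components are predicted exactly. Fix $i$, and put $\delta=\delta_i$ and $J=\{j\ne i:\lambda_{ij}\le\delta\}$. We must show that $|J|\ge r$.

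**Step 1: The loss along one component.** Let $\ell(a,u)=L((a,\boldsymbol x),(u,\boldsymbol x))$ and $w(\boldsymbol x)=\sup_{a\ne u}\ell(a,u)/\rho(a,u)$. We claim that $0<w(\boldsymbol x)<\infty$ and

$$e^{-4\delta}w(\boldsymbol x)\rho(a,u)\le\ell(a,u)\le w(\boldsymbol x)\rho(a,u)\tag{B.2}$$

Let $\partial$ denote the right derivative in $a$. For $a\ne u$, set $q(a,u)=\partial\ell(a,u)/\partial\rho(a,u)$. This is positive, because $\ell(\cdot,u)$ is convex with unique minimizer $u$.

Take $u<a<v$, and place masses $\theta/\partial\rho(a,u)$ at $(u,\boldsymbol x)$ and $1/|\partial\rho(a,v)|$ at $(v,\boldsymbol x)$. The ratio of the integrals of $V_a^<$ and $V_a^>$ is $\theta$, and the right derivative of the integral of $\ell$ at $a$ is $\theta q(a,u)-q(a,v)$. If $\theta>e^\delta$, (H) gives a minimizer to the left of $a$, so this derivative is nonnegative. If $\theta<e^{-\delta}$, it is nonpositive. Therefore $q(a,u)$ and $q(a,v)$ differ by a factor of at most $e^\delta$. It follows that any two values of $q(a,\cdot)$ differ by a factor of at most $e^{2\delta}$.

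For $a<a'$, convexity gives $q(a,u)\partial\rho(a,u)\le q(a',u)\partial\rho(a',u)$. The ratio of the two derivatives of $\rho$ tends to 1 as $u\to\pm\infty$. They are positive as $u\to-\infty$ and negative as $u\to+\infty$. Hence $\inf q(a,\cdot)\le\sup q(a',\cdot)$ and $\inf q(a',\cdot)\le\sup q(a,\cdot)$. Any two values of $q$ thus differ by a factor of at most $e^{4\delta}$, and integrating $\partial\ell=q\,\partial\rho$ from $u$ to $a$ proves the claim.

Because $L$ is unit-free,

$$w(c\boldsymbol x+b\mathbf 1)=c^{-p}w(\boldsymbol x)\tag{B.3}$$

**Step 2: Two distributions on four points.** This step does not involve the loss. Let $\lambda_{ik}>\delta$, let $\boldsymbol x$ and $\boldsymbol x'$ differ only in component $k$, and let $u<v$. Choose $\gamma>\delta$ and $\zeta>0$ with $\gamma+\zeta\le\lambda_{ik}$. For $\pi>0$, define

$$F^{\pm}=\alpha e^{\pm\gamma}\varepsilon_{(u,\boldsymbol x)}+\alpha\pi e^{\mp\zeta}\varepsilon_{(u,\boldsymbol x')}+(1-\alpha)\big(\varepsilon_{(v,\boldsymbol x)}+\pi\varepsilon_{(v,\boldsymbol x')}\big)\tag{B.4}$$

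Only components $i$ and $k$ vary, and their log odds ratio is $\pm(\gamma+\zeta)$. Hence $F^\pm\in\mathcal F_0(\Lambda)$. At $a=u+\tau(v-u)$ with $0<\tau<1$,

$$\frac{F_i^\pm[V_a^<]}{F_i^\pm[V_a^>]}=\frac{e^{\pm\gamma}+\pi e^{\mp\zeta}}{1+\pi}\Big(\frac{\tau}{1-\tau}\Big)^{p-1}\tag{B.5}$$

Fix $\pi$ and $\epsilon\in(0,1/2)$ so small that, for $|\tau-1/2|\le\epsilon$, this ratio exceeds $e^\delta$ for $F^+$ and is below $e^{-\delta}$ for $F^-$. Then

$$B_\delta(F_i^+)\subseteq\big[u,\;u+(\tfrac12-\epsilon)(v-u)\big],\qquad B_\delta(F_i^-)\subseteq\big[u+(\tfrac12+\epsilon)(v-u),\;v\big]\tag{B.6}$$

With $K=\sinh\gamma/(\pi\sinh\zeta)$, we also have

$$F^+-F^-=2\alpha\pi\sinh\zeta\,\big(K\varepsilon_{(u,\boldsymbol x)}-\varepsilon_{(u,\boldsymbol x')}\big)\tag{B.7}$$

The constants $\epsilon$ and $K$ do not depend on $u$, $v$, $\boldsymbol x$ or $\boldsymbol x'$.

**Step 3: Components outside $J$ have bounded influence on $w$.** Let $\boldsymbol x$ and $\boldsymbol x'$ be as in Step 2. After a common shift, neither has a zero component, and we may take $u=0$. Let $v\to\infty$. Terms written $O(1)$ are bounded in $v$.

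Let $\boldsymbol z^\pm=(a^\pm,\boldsymbol\xi^\pm)$ be the minimizers that (H) provides for $F^\pm$. Then $\boldsymbol\xi^\pm$ lie on the segment from $\boldsymbol x$ to $\boldsymbol x'$. By eq. (B.6), $a^-\ge v/2$ and $\theta:=a^+/a^-\in[0,1-2\epsilon]$.

Put $f=L(\cdot,(0,\boldsymbol x))$ and $g=L(\cdot,(0,\boldsymbol x'))$. The function $L(\boldsymbol z^-,\cdot)-L(\boldsymbol z^+,\cdot)$ has a nonnegative integral under $F^+$ and a nonpositive one under $F^-$. Subtracting these and using eq. (B.7),

$$g(\boldsymbol z^-)-g(\boldsymbol z^+)\le K\big(f(\boldsymbol z^-)-f(\boldsymbol z^+)\big)\le Kf(\boldsymbol z^-)\tag{B.8}$$

Consider the convex combinations

$$\begin{aligned}\boldsymbol z^+&=\theta\boldsymbol z^-+(1-\theta)\big(0,(\boldsymbol\xi^+-\theta\boldsymbol\xi^-)/(1-\theta)\big)\\(a^-/2,\boldsymbol x')&=\tfrac12\boldsymbol z^-+\tfrac12(0,2\boldsymbol x'-\boldsymbol\xi^-)\\\boldsymbol z^-&=\tfrac12(2a^-,\boldsymbol x)+\tfrac12(0,2\boldsymbol\xi^--\boldsymbol x)\end{aligned}\tag{B.9}$$

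The last point in each line stays bounded, and finite convex functions are bounded on bounded sets. The three lines therefore give, respectively,

$$\begin{aligned}g(\boldsymbol z^+)&\le(1-2\epsilon)g(\boldsymbol z^-)+O(1)\\2g(a^-/2,\boldsymbol x')&\le g(\boldsymbol z^-)+O(1)\\2f(\boldsymbol z^-)&\le f(2a^-,\boldsymbol x)+O(1)\end{aligned}\tag{B.10}$$

Together with eq. (B.8), these imply $8\epsilon\,g(a^-/2,\boldsymbol x')\le Kf(2a^-,\boldsymbol x)+O(1)$. Apply eq. (B.2), divide by $(a^-)^p$ and let $v\to\infty$:

$$w(\boldsymbol x')\le\frac{4^pe^{4\delta}K}{8\epsilon}\,w(\boldsymbol x)\tag{B.11}$$

Two vectors that agree on $J$ can be joined without ties by at most $2d$ changes of single components outside $J$: first move these components to unused values, and then to their final values. Hence there is a constant $C$ such that

$$w(\boldsymbol x')\le Cw(\boldsymbol x)\quad\text{whenever }\boldsymbol x'_J=\boldsymbol x_J\tag{B.12}$$

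**Step 4: The size of $J$.** Suppose that $|J|\le1$, and choose $\boldsymbol x$ that vanishes on $J$. Eqs. (B.3) and (B.12) give $c^{-p}\le C$ for all $c>0$, which is false. Thus $|J|\ge2$, proving the version without integrability.

Suppose now that $2\le|J|\le p+1$. Let $G(\boldsymbol y)=L(\boldsymbol y+\boldsymbol e_i,\boldsymbol y)$. This function is Borel, since $L$ is continuous in $\boldsymbol z$ and Borel in $\boldsymbol y$. By eq. (B.2), it lies between two fixed positive multiples of $w(\boldsymbol y_{-i})$.

Fix $j_0\in J$. For $0<c\le1$, let $Q_c\subseteq[0,3]^d$ be the set on which $y_j-y_{j_0}\in[c,2c)$ for $j\in J\setminus\{j_0\}$ and all other components lie in $[0,1]$. Replacing $y_j$ by $cy_j+(1-c)y_{j_0}$ for $j\in J$ maps $Q_1$ onto $Q_c$ with Jacobian $c^{|J|-1}$. By eqs. (B.3) and (B.12), this map multiplies $w$ by at least $c^{-p}/C$ almost everywhere. For a constant $C'>0$, it follows that

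$$\int_{Q_c}G\ \ge\ C'c^{|J|-1-p}\int_{Q_1}G\ \ge\ C'\int_{Q_1}G\ >\ 0\tag{B.13}$$

The sets $Q_c$ with $c=1,1/2,1/4,\dots$ are disjoint, so $\int_{[0,3]^d}G=\infty$. On this cube, convexity gives $G(\boldsymbol y)\le\sum_{\boldsymbol z\in\{0,4\}^d}L(\boldsymbol z,\boldsymbol y)$, and the Gaussian density is bounded below. Thus $L$ is not integrable. An integrable loss must therefore have $|J|>p+1$, that is, $|J|\ge\lfloor p\rfloor+2$.■

**Proof B.3** (Corollaries 1 and 2):

Let $h=\lfloor(d-r+1)/2\rfloor$. Every index has at least $d-2h+1\ge r$ indices at distance $h$ or more, so $\lambda_{i(r)}\le\lambda(h)$. The index $h+1$ has only $d-2h-1<r$ indices at distance greater than $h$, so equality holds there. This proves Corollary 1. For $m$-dependence, take $\lambda(h)=\infty$ for $h\le m$ and $\lambda(h)=0$ otherwise. All distributions used in the lower bounds are then $m$-dependent.

For Corollary 2(i), apply Proof B.2 with all $\lambda_{ij}=\infty$, so that $J$ is empty. That proof uses only distributions with one nonconstant component and those in eq. (B.4), where $\pi$ may be fixed as small as we wish. The latter have maximal correlation $O(\sqrt\pi)$ and total variation distance $O(\pi)$ from independence, uniformly in the support points. Step 4 gives the contradiction.

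For Corollary 2(ii), we verify (H). Given $F\in\mathcal F_0(\Lambda)$, add independent noises with smooth densities supported in $[-1/n,1/n]$ to its components. Integrating out the noises in eq. (3.5) shows that the dependence bounds are preserved. For large $n$, let $\boldsymbol z^n$ be a minimizer for the perturbed distribution. These minimizers are bounded, and each $z_j^n$ is an $L^p$-quantile at a level whose logit is within $\delta_j$ of that of $\alpha$. Pass to a subsequence along which the minimizers and the levels converge. By continuity of $L$ and $\rho$, the limit is a minimizer for $F$ that lies in the required bands.■

**Proof B.4** (Theorem 2(i)):

Sufficiency follows from Theorem 1 with $r=2$ and $\boldsymbol\delta=\mathbf 0$. For necessity, we first prove a local form of the characterization of Savage (1971).

**Lemma**: Let $L$ be consistent for the mean on $\mathcal F_0(\Lambda)$. Let $P_0$ and $P_1$ have the same finite support $S$, and means $\boldsymbol m_0$ and $\boldsymbol m_1$. Suppose that all distributions on $S$ sufficiently close to the segment from $P_0$ to $P_1$ belong to $\mathcal F_0(\Lambda)$. Then $D=L(\boldsymbol m_1,\cdot)-L(\boldsymbol m_0,\cdot)$ agrees on $S$ with an affine function.

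To prove the lemma, let $P_\tau=(1-\tau)P_0+\tau P_1$ have mean $\boldsymbol m_\tau$. Let $\nu$ be a signed measure on $S$ that annihilates affine functions. After rescaling $\nu$, all $P_\tau\pm\nu$ belong to $\mathcal F_0(\Lambda)$, and they have mean $\boldsymbol m_\tau$. For $n=1,\dots,N$, put $D_n=L(\boldsymbol m_{n/N},\cdot)-L(\boldsymbol m_{(n-1)/N},\cdot)$. Consistency gives

$$(P_{n/N}\pm\nu)[D_n]\le0\le P_{(n-1)/N}[D_n]\tag{B.14}$$

Hence $\pm\nu[D_n]\le(P_0-P_1)[D_n]/N$. Summing over $n$ gives $\pm\nu[D]\le(P_0-P_1)[D]/N$. Letting $N\to\infty$ shows that $\nu[D]=0$ for every such $\nu$, which proves the lemma.

**Convexity in a plane.** Let $\lambda_{ik}>0$, and fix all components other than $i$ and $k$. Let $y_k$ range over a finite set $W$ that avoids the fixed values, and let $y_i$ range over all reals outside $W$ and the fixed values. Call this set of realizations $\Pi$.

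On a finite grid, all distributions near a compact set of product distributions with full support have log odds ratios below $\lambda_{ik}$. Two predictions in the plane that differ in one component are the means of two such product distributions with a common factor, once the grid is enlarged to surround them. The segment between these consists of product distributions, so the lemma applies. Changing one component at a time, and enlarging the grid arbitrarily, we find that $L(\boldsymbol z,\cdot)-L(\boldsymbol z',\cdot)$ is affine on $\Pi$ for all $\boldsymbol z,\boldsymbol z'$ in the plane.

If $\boldsymbol y=\tau\boldsymbol y'+(1-\tau)\boldsymbol y''$, with $0<\tau<1$ and three distinct points of $\Pi$, taking $\boldsymbol z'=\boldsymbol y$ gives

$$\tau L(\boldsymbol z,\boldsymbol y')+(1-\tau)L(\boldsymbol z,\boldsymbol y'')-L(\boldsymbol z,\boldsymbol y)=\tau L(\boldsymbol y,\boldsymbol y')+(1-\tau)L(\boldsymbol y,\boldsymbol y'')>0\tag{B.15}$$

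Thus $L(\boldsymbol z,\cdot)$ is strictly convex on $\Pi$.

**A growth contradiction.** Suppose that $L$ is also unit-free and that $J=\{j\ne i:\lambda_{ij}=0\}$ has at most one element. Let $\boldsymbol x$ vanish on $J$ and have distinct remaining components in $(2^{d+1},2^{d+1}+1)$. Pass from $\boldsymbol x$ to $2^{-d}\boldsymbol x$ by dividing these components by $2^d$ one at a time. This takes $n$ steps, where $1\le n<d$. For each vector $\boldsymbol\xi$ on this path, define

$$\Phi_{\boldsymbol\xi}(t)=L((0,\boldsymbol\xi),(t,\boldsymbol\xi))+L((0,\boldsymbol\xi),(-t,\boldsymbol\xi))\tag{B.16}$$

This function is even and strictly convex outside a finite set. It is therefore increasing for positive $t$ and unbounded.

For a step from $\boldsymbol\xi$ to $\boldsymbol\xi'$, put $\boldsymbol\xi''=2\boldsymbol\xi'-\boldsymbol\xi$. Then $(\pm t,\boldsymbol\xi')$ is the midpoint of $(\pm(2t-1),\boldsymbol\xi)$ and $(\pm1,\boldsymbol\xi'')$, and none of these points has ties when $t$ is large. Apply eq. (B.15) with $\boldsymbol z=(0,\boldsymbol\xi)$ and add over the two signs. Replacing the prediction $(0,\boldsymbol\xi)$ by $(0,\boldsymbol\xi')$ at the two midpoints changes the loss by an affine function, whose sum over the two signs does not depend on $t$. Hence

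$$\Phi_{\boldsymbol\xi'}(t)\le\tfrac12\Phi_{\boldsymbol\xi}(2t-1)+O(1)\le\tfrac12\Phi_{\boldsymbol\xi}(2t)+O(1)\tag{B.17}$$

Iterating, and using freedom from units for the first equality, we obtain

$$\Phi_{\boldsymbol x}(2^dt)=\Phi_{2^{-d}\boldsymbol x}(t)\le2^{-n}\Phi_{\boldsymbol x}(2^nt)+O(1)\le\tfrac12\Phi_{\boldsymbol x}(2^dt)+O(1)\tag{B.18}$$

Thus $\Phi_{\boldsymbol x}$ is bounded as $t\to\infty$, a contradiction.■

**Proof B.5** (Theorem 2(ii)):

Let $J=\{j\ne i:\lambda_{ij}\le\delta\}$. If $|J|\ge2$, take $L_{\mathrm{LO}}$ with $J_i=J$ and any admissible sets for the other components. Its expectation is convex in $z_i$, and by Proof B.1 all its minimizers lie in the band. Hence it ranks up to $\delta$.

Conversely, suppose that $|J|\le1$ and that a unit-free loss $L$ ranks up to $\delta$. For an interval $I=[a,a']$, put

$$\Delta_I(u,\boldsymbol x)=L((a',\mathbf 0),(u,\boldsymbol x))-L((a,\mathbf 0),(u,\boldsymbol x))\tag{B.19}$$

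Applying the ranking property to a point mass shows that $\Delta_I(u,\boldsymbol x)>0$ for $u<a$.

Use Step 2 of Proof B.2, with $\epsilon$ the smallest and $K\ge1$ an upper bound of the constants for $k\notin J\cup\{i\}$. Let $I=[1,1+\epsilon]$ and $c\in\{1/2,1/4,\dots\}$. With $u=-c$ and $v=3c$, the interval $cI$ lies strictly between the two bands in eq. (B.6). Therefore $F^+[\Delta_{cI}]>0>F^-[\Delta_{cI}]$. By eq. (B.7), changing one component outside $J$ multiplies $\Delta_{cI}(-c,\cdot)$ by at most $K$.

Let $\boldsymbol x$ vanish on $J$ and have distinct remaining components in $(4,5)$. We can pass from $\boldsymbol x$ to $c\boldsymbol x$ one component at a time without ties. Freedom from units then gives

$$\Delta_I(-1,\boldsymbol x)=\Delta_{cI}(-c,c\boldsymbol x)\le K^d\Delta_{cI}(-c,\boldsymbol x)\tag{B.20}$$

For a sufficiently large $M$ that does not depend on $c$, the band of $\varepsilon_{-c}+M\varepsilon_2$ lies to the right of 1, and the band of $M\varepsilon_{-1}+\varepsilon_2$ lies to the left of 0. Since $cI\subset(0,1)$, the ranking property gives

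$$\Delta_{cI}(-c,\boldsymbol x)<-M\Delta_{cI}(2,\boldsymbol x)<M^2\Delta_{cI}(-1,\boldsymbol x)\tag{B.21}$$

The function $a\mapsto L((a,\mathbf 0),(-1,\boldsymbol x))$ is finite and increasing on $[0,1]$. By eqs. (B.20) and (B.21), it rises by at least a fixed positive amount on each of the infinitely many disjoint intervals $cI$. This is impossible.■

**Proof B.6** (Theorem 3(i)):

Put $\beta=1+1/d$ and $\gamma=d/(d-1)$, so that $\gamma-\beta=(\beta-1)/(d-1)>0$. Fix $\boldsymbol x\in\mathbb R^{d-1}$ with $\mu(\boldsymbol x)=0$ and $s(\boldsymbol x)=1$. The record $(u,\boldsymbol x)$ has sample mean $u/d$. For $u>0$, its share in eq. (5.1) is

$$A(u)=\frac{R^\beta}{N},\qquad R=\frac{(d-1)u}{d},\qquad r_j=x_j-\frac ud,\qquad N=R^\beta+\sum_j|r_j|^\beta\tag{B.22}$$

**Step 1: A differential inequality.** Since $\beta\le2$, we have $\sum_j|r_j|^\beta\ge(\sum_jr_j^2)^{\beta/2}\ge1$. Thus $0<A(u)\le\min(1,u^\beta)$. Since $\beta>1$, the function $N$ is continuously differentiable, with

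$$uN'=\beta R^\beta-\frac1{d-1}\sum_j\beta R\,\mathrm{sign}(r_j)|r_j|^{\beta-1}\tag{B.23}$$

Young's inequality, $\beta R|r_j|^{\beta-1}\le R^\beta+(\beta-1)|r_j|^\beta$, gives

$$|uN'-\beta R^\beta|\le R^\beta+(\gamma-\beta)\sum_j|r_j|^\beta\tag{B.24}$$

Hence $-(\gamma-\beta)<uN'/N\le3$. The function $f(u):=\gamma A(u)-uA'(u)=A(u)(\gamma-\beta+uN'/N)$ therefore satisfies

$$0<f(u)\le4\min(1,u^\beta)\tag{B.25}$$

**Step 2: The integral equation.** Define a positive operator on functions of $t>0$ by

$$(\mathcal K\varphi)(t)=\frac d{(d-1)^2}\int_1^d\frac{v-1}{v^2}\,\varphi(tv)\,\mathrm dv\tag{B.26}$$

It multiplies $t^\theta$ by $c(\theta)=d(d-1)^{-2}\int_1^d(v-1)v^{\theta-2}\,\mathrm dv$, which is strictly increasing in $\theta$. Direct integration gives $c(\gamma)=1$, so $c(0)<c(\beta)<1$. Let

$$\varphi_0(t)=f(d\cdot t)/(d-1),\qquad\varphi=\sum_{n\ge0}\mathcal K^n\varphi_0\tag{B.27}$$

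By eq. (B.25), the $n$th term is at most a constant times $\min(c(0)^n,c(\beta)^nt^\beta)$. The series thus converges uniformly in $t$ and $\boldsymbol x$, and $\varphi$ is jointly continuous. It satisfies $\varphi-\mathcal K\varphi=\varphi_0$ and $0<\varphi(t)\le C\min(1,t^\beta)$, where $C$ depends only on $d$. Set $\kappa(t)=\varphi(t)/t^2$ and

$$H(u)=\int_{u/d}^u(u-t)\kappa(t)\,\mathrm dt\tag{B.28}$$

Then $0\le H\le C(d-1)$. Writing $b=u/d$ and differentiating, we get

$$\gamma H(u)-uH'(u)=(d-1)\varphi(b)-\gamma\int_b^u(t-b)\kappa(t)\,\mathrm dt=(d-1)(\varphi-\mathcal K\varphi)(b)=f(u)\tag{B.29}$$

So $H$ and $A$ solve the same linear differential equation, and $H-A$ is a multiple of $u^\gamma$. Both functions are bounded, and therefore $H=A$.

**Step 3: The loss.** Extend $\kappa$ to $t<0$ by $\kappa(t;\boldsymbol x)=\kappa(-t;-\boldsymbol x)$. It is positive and bounded by $C\min(t^{-2},|t|^{\beta-2})$, which is integrable on $\mathbb R$ because $\beta>1$. Define a Bregman loss in the mixture form of Ehm et al. (2016):

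$$\ell(a,u;\boldsymbol x)=\int_u^a(t-u)\kappa(t;\boldsymbol x)\,\mathrm dt\tag{B.30}$$

It is continuous by dominated convergence, positive for $a\ne u$, and at most a constant times $|a-u|$. With $\mu_i=\mu(\boldsymbol y_{-i})$ and $s_i=s(\boldsymbol y_{-i})$, let

$$L^*(\boldsymbol z,\boldsymbol y)=\sum_{i=1}^d\ell\Big(\frac{z_i-\mu_i}{s_i},\frac{y_i-\mu_i}{s_i};\frac{\boldsymbol y_{-i}-\mu_i\mathbf 1}{s_i}\Big)\tag{B.31}$$

This loss is continuous, unit-free and permutation invariant. By Step 2, $\ell(u/d,u;\boldsymbol x)$ equals the share of component $i$ when $u>0$. The same holds for $u<0$ by reflection, and both vanish for $u=0$. The shares sum to 1, so $L^*$ is anchored.

The $i$th term of eq. (B.31) is at most a constant times $|z_i-y_i|/s_i$, so its expectation is finite under the stated conditions. Condition on $\underline{\boldsymbol y}_{-i}$. By independence, the standardized observation has conditional mean $a_0=(\mathbb E[\underline y_i]-\mu_i)/s_i$. Predicting $z_i$ in place of $\mathbb E[\underline y_i]$ increases the conditional expectation of the term by

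$$\int_{a_0}^{(z_i-\mu_i)/s_i}(t-a_0)\kappa(t;\boldsymbol x)\,\mathrm dt\tag{B.32}$$

This is positive unless $z_i=\mathbb E[\underline y_i]$, which proves strict consistency.■

**Proof B.7** (Theorem 3(ii) and (iii)):

For part (ii), suppose that $L$ is anchored and consistent. Fix $\boldsymbol y\in\Omega$ and let $\boldsymbol y^t=\boldsymbol y+t(\boldsymbol e_i-\boldsymbol e_k)$. Every finitely supported distribution on the part of this line in $\Omega$ belongs to $\mathcal F_0(\Lambda)$. The lemma in Proof B.4 and eq. (B.15) show that $t\mapsto L(\boldsymbol y,\boldsymbol y^t)$ is strictly convex. It has its minimum at 0, so it tends to infinity as $t\to\pm\infty$.

Give $\boldsymbol y^t$ and $\boldsymbol y^{-t}$ equal probabilities. The mean is $\boldsymbol y$, and its expected loss is unbounded in $t$. Both realizations have sample mean $\mu(\boldsymbol y)$, so the prediction $\mu(\boldsymbol y)\mathbf 1$ has expected loss 1. This contradicts consistency.

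For part (iii), suppose that such a loss exists. Step 1 of Proof B.2 with $\delta=0$ gives $L(\boldsymbol y+t\boldsymbol e_j,\boldsymbol y)=w_j(\boldsymbol y)t^2$. Here $w_j>0$ does not depend on $y_j$ and is homogeneous of degree $-2$.

Give probability $1-\pi$ to $\boldsymbol y$ and $\pi$ to $\boldsymbol y+t\boldsymbol e_i$, and let $b=\mu(\boldsymbol y)+t/d$. The vector $b\mathbf 1$ is the average of the $d$ vectors $\boldsymbol y+d(b-y_j)\boldsymbol e_j$. Comparing the mean with the prediction $b\mathbf 1$, and using the anchor and then convexity, we obtain

$$\pi(1-\pi)w_it^2\le\pi+(1-\pi)L(b\mathbf 1,\boldsymbol y)\le\pi+\frac{1-\pi}{d}\sum_jw_j\,d^2(b-y_j)^2\tag{B.33}$$

Divide by $(1-\pi)t^2$, let $t\to\infty$, and then let $\pi\to1$. This gives $w_i\le(1/d)\sum_jw_j$ for every $i$, so all the $w_j$ coincide. Their common value is unchanged by a change of any single component, and hence is constant on $\Omega$. This contradicts homogeneity of degree $-2$.■

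**Proof B.8** (Comparison with the Nash-Sutcliffe loss):

Let $r_j=y_j-\mu(\boldsymbol y)$. Since $\sum_jr_j=0$, the Cauchy-Schwarz inequality gives

$$0\le s^2(\boldsymbol y)-s^2(\boldsymbol y_{J_i})=\sum_{j\notin J_i}r_j^2+\frac1{|J_i|}\Big(\sum_{j\notin J_i}r_j\Big)^2\le\frac d{|J_i|}\sum_{j\notin J_i}r_j^2\le\omega\,s^2(\boldsymbol y)\tag{B.34}$$

This proves eq. (6.2). For a stationary ergodic series with variance $\sigma^2$, the ergodic theorem gives $\sum_{j\le n}r_j^2=n\sigma^2+o(d)$ almost surely, uniformly in $n\le d$. Every window of length $o(d)$ thus contributes $o(d)$ to $s^2(\boldsymbol y)\sim d\sigma^2$, and $\omega\to0$.■
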